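# A short proof of catapult dynamics in neural quadratic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu, Radhakrishnan and Belkin (2024) proved that the quadratic approximation of a wide two-layer ReLU network exhibits the catapult phase: under a large learning rate, its loss grows to a size that scales with the width and then returns to constant order. We give a short proof of this theorem, in which both phases follow in a few lines from an exact recursion for a single quantity. The proof covers arbitrary labels and the whole range of learning rates in the original statement, and it improves the bound on the peak by a logarithmic factor. An application of the AM–GM inequality further shows that the loss stays small and generically converges to zero.

## 1 Introduction

Near initialization, a wide neural network is close to a linear function of its parameters (Jacot et al., 2018; Liu et al., 2020). For a linear model with squared loss, gradient descent (GD) is unstable once the learning rate $\eta$ exceeds $2/\lambda_0$, where $\lambda_0$ is the top eigenvalue of the tangent kernel. Networks of finite width tolerate larger learning rates. Their loss first grows, the kernel shrinks, and the loss then comes back down. Lewkowycz et al. (2020) named this behaviour the *catapult phase*.

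Zhu et al. (2024) established the catapult for the *Neural Quadratic Model* (NQM), the second-order Taylor expansion of a two-layer ReLU network of width $m$. Their Theorem 1 treats one training example and learning rates with
$$2+\epsilon\le\eta\lambda_0\le4-\epsilon,\qquad \epsilon=\Theta(\log m/\sqrt m).$$
It states that, with high probability, the loss rises to $\Omega\big(m(\eta\lambda_0-2)^2/\log m\big)$ and then falls to $O(1)$. Their Lemma 2 makes the fall precise: the loss is $O(1)$ at some later iteration. Their Theorem 3 extends the result to several one-dimensional examples.

The difficulty comes from the label. With label zero, the kernel $\lambda$ decreases monotonically. With a nonzero label it can move in either direction, and one must rule out a drift of $\eta\lambda$ past $4$. The original proof controls the rise by an induction with geometric sums and five conditions on the width. It controls the fall by five further propositions, which allow for repeated increasing phases.

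**Main Contributions.** We work with $D$, the gap $4-\eta\lambda$ corrected by a term proportional to the label. Each GD step multiplies $D$ by an explicit positive factor, and $D$ never exceeds $4$. The theorem then follows from two observations.

- While the residual is small, it gains more in each step than $D$ does. Hence it grows geometrically, until the loss is $\Omega\big(m(\eta\lambda_0-2)^2\big)$.
- While the residual exceeds the label in size by a fixed margin, $D$ grows geometrically. Since $D\le4$, this cannot last.

This proves Theorem 1 below, which has no $\log m$ in the height and allows $\epsilon$ of order $1/\sqrt m$. Theorem 2 shows that the fall is permanent, and Theorem 3 recovers the result for multiple examples. The proofs use only textbook inequalities.

The two-variable description of the dynamics is due to Lewkowycz et al. (2020) for label zero, and appears with general labels in Zhu et al. (2024) and Kalra et al. (2023). Monotonicity at label zero is used by Meltzer et al. (2025) for other quadratic models and by Gess and Heydecker (2026) for stochastic GD.

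The closest work concerns scalar factorization, to which the NQM on one example reduces. Wang et al. (2022) proved convergence at large learning rates by partitioning the state space. Liang and Montúfar (2025) found the exact convergence region, which in our setting is $\{D>0\}$ up to a null set, and a Lyapunov function on it. Moon (2026) recast their argument using a nested family of ellipses. **The recursion for $D$ is not new:** it is the case of Moon's Eqs. (5)–(6) in which the remainder vanishes.

These convergence arguments offer another route to the fall, though they do not give the height of the peak. Even for an $O(1)$ bound, Moon's version needs the nested family, the monotonicity of the parameter that indexes it, and a case distinction on the limit of that parameter. We use only the outermost member of the family. To our knowledge, the new steps are the two observations above and the AM–GM argument for Theorem 2.

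## 2 Notation and preliminaries

Consider the network
$$f(\mathbf u,\mathbf v;\boldsymbol x)=\frac1{\sqrt{md}}\sum_{i=1}^m v_i\,\sigma(\mathbf u_i^T\boldsymbol x),\qquad \boldsymbol x\in\mathbb R^d,$$
where $\sigma$ is the ReLU. The initial weights $\mathbf u_{0,i}\sim\mathcal N(0,I_d)$ and $v_{0,i}\sim\mathrm{Unif}\{-1,1\}$ are independent.

**Neural Quadratic Model.** Under the usual conventions $\sigma'=\mathbf 1_{[0,\infty)}$ and $\sigma''=0$, the second-order expansion of $f$ at initialization is
$$g(\mathbf u,\mathbf v;\boldsymbol x)=\frac1{\sqrt{md}}\sum_{i\in A(\boldsymbol x)}v_i\,\mathbf u_i^T\boldsymbol x,\qquad A(\boldsymbol x):=\{i:\mathbf u_{0,i}^T\boldsymbol x\ge0\}.\tag{1}$$
Expanding each product $v_i\mathbf u_i$ around $(v_{0,i},\mathbf u_{0,i})$ gives the four-term formula of Zhu et al. (2024). The set $A(\boldsymbol x)$ does not change during training.

We run GD with constant learning rate $\eta$ on $\mathcal L=\frac12\sum_{k=1}^n(g(\boldsymbol x_k)-y_k)^2$. The tangent kernel is $K_{kl}=\langle\nabla g(\boldsymbol x_k),\nabla g(\boldsymbol x_l)\rangle$, with gradients taken in $(\mathbf u,\mathbf v)$. Asymptotic notation refers to $m\to\infty$ with the data fixed. From now on, a prime denotes the value of a quantity after one GD step.

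## 3 Optimization dynamics of Neural Quadratic Models

### 3.1 Catapult dynamics with one training example

Fix an example $(\boldsymbol x,y)$ with $\boldsymbol x\ne0$. The kernel is a scalar $\lambda$ with initial value $\lambda_0$. Let $A=A(\boldsymbol x)$, and put
$$\gamma=\frac{\|\boldsymbol x\|}{\sqrt{md}},\qquad \mathbf a=\Big(\frac{\mathbf u_i^T\boldsymbol x}{\|\boldsymbol x\|}\Big)_{i\in A},\qquad \mathbf c=(v_i)_{i\in A}.$$
By Eq. (1), $g=\gamma\langle\mathbf a,\mathbf c\rangle$ and $\lambda=\gamma^2(\|\mathbf a\|^2+\|\mathbf c\|^2)$. We rescale the residual, label, output and kernel:
$$r=\eta\gamma(g-y),\qquad b=\eta\gamma y,\qquad z=r+b=\eta\gamma g,\qquad s=\eta\lambda.$$

**Dynamics equations.** A GD step reads $\mathbf a'=\mathbf a-r\mathbf c$ and $\mathbf c'=\mathbf c-r\mathbf a$. Expanding $\langle\mathbf a',\mathbf c'\rangle$ and $\|\mathbf a'\|^2+\|\mathbf c'\|^2$, and using $\|\mathbf a\pm\mathbf c\|^2\ge0$, we get
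$$r'=(1-s+rz)\,r,\qquad s'=(1+r^2)s-4rz,\qquad s\ge2|z|.\tag{2}$$
Define
$$D:=4-s+br.$$
Since $rz=r^2+br$, Eq. (2) gives
$$D'=4-(1+r^2)s+4rz+br(1-s+rz)=(4+br)(1+rz)-s(1+rz).$$
Therefore the dynamics take the form
$$\boxed{\,r'=-(3-D-r^2)\,r,\qquad D'=(1+rz)\,D.\,}\tag{3}$$

**Theorem 1** (Catapult dynamics on one training example). *Let $C=16\sqrt d/\|\boldsymbol x\|$, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge8C|y|/\sqrt m$. With probability at least $1-e^{-m/8}$ over the initialization, the following holds for every $\eta\in\big[\frac{2+\epsilon}{\lambda_0},\frac{4-\epsilon}{\lambda_0}\big]$, where $\delta:=\eta\lambda_0-2$.*

1. *There is a finite $T$ such that $\mathcal L(t+1)\ge(1+\frac23\delta)^2\mathcal L(t)$ for all $t<T$, and*
$$\mathcal L(T)\ge\frac{m\delta^2}{72C^2}.$$
2. *We have $\liminf_{t\to\infty}\mathcal L(t)\le y^2/2$. In particular, $\mathcal L(T^*)\le y^2/2+1=O(1)$ for some $T^*>T$.*

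Any $\epsilon=\Theta(\log m/\sqrt m)$ is admissible for large $m$, so this contains Theorem 1 of Zhu et al. (2024).

*Proof of Theorem 1.* The size of $A$ is $\mathrm{Binomial}(m,\frac12)$, so by Hoeffding's inequality $|A|\ge m/4$ with probability at least $1-e^{-m/8}$. We work on this event. Given $A$, the initial output is $\mathcal N(0,\gamma^2|A|)$, so $r(0)\ne0$ almost surely. Since $v_{0,i}^2=1$, we have $\lambda_0\ge\gamma^2m/4$. Together with $\eta\le4/\lambda_0$, this gives
$$\eta\gamma\le C/\sqrt m,\qquad\text{and hence}\qquad |b|\le\epsilon/8\le\min(\delta,1)/8.\tag{4}$$

We claim that
$$0<D(t)\le4\qquad\text{for all }t\ge0.\tag{5}$$
The upper bound holds because $br=bz-b^2\le|z|\le s$. For the lower bound, $|r(0)|\le s(0)/2+|b|\le3$ gives $D(0)\ge\epsilon-3|b|>0$. Each step then multiplies $D$ by $1+r^2+br\ge1-b^2/4>0$.

**Increasing phase.** Let $T$ be the first time at which $|r|>\delta/6$.

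**Lemma 1.** *For all $t<T$, we have $|r(t+1)|\ge(1+\frac23\delta)|r(t)|$.*

*Proof.* We show by induction that up to time $T$,
$$D\le2-\delta+|r|.\tag{6}$$
This holds initially because $D(0)=2-\delta+br(0)$. Suppose it holds at a time $t<T$, where $|r|\le\delta/6<1$. Then
$$3-D-r^2\ge1+\delta-2|r|\ge1+\tfrac23\delta,$$
which by Eq. (3) is the claimed growth. Moreover $0<D\le2$ and $|z|\le|r|+|b|\le\delta/3$, so
$$D'-D=Drz\le\tfrac23\delta\,|r|\le|r'|-|r|.$$
Thus (6) holds at time $t+1$. ∎

Since $r(0)\ne0$, the time $T$ is finite. By Eq. (4), $\mathcal L=r^2/(2\eta^2\gamma^2)\ge mr^2/(2C^2)$. This proves part 1.

**Decreasing phase.**

**Lemma 2.** *We have $\liminf_{t\to\infty}|r(t)|\le|b|$.*

*Proof.* Otherwise there is $\kappa>0$ such that $|r|\ge|b|+\kappa$ at all large times. At those times $rz\ge|r|(|r|-|b|)\ge\kappa^2$, so $D'\ge(1+\kappa^2)D$. This contradicts (5). ∎

Dividing by $\eta\gamma$ gives $\liminf_t|g(t)-y|\le|y|$. This is part 2, and the proof of Theorem 1 is complete. ∎

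The law of the initial output also gives $\mathbb E\,\mathcal L(0)=y^2/2+\|\boldsymbol x\|^2/(4d)$. So the loss starts at constant order, and $T\ge1$ with high probability whenever $m\epsilon^2\to\infty$.

**Convergence after the catapult.** Theorem 1 gives the fall in the sense of Zhu et al. (2024). In fact the loss is $O(1)$ at all large times.

**Theorem 2** (Limit of the loss). *In the setting of Theorem 1, with probability at least $1-e^{-m/8}$, the loss converges for every $\eta$ in the stated interval. The limit is $0$ or $y^2/2$, and it is $0$ for all but countably many $\eta$.*

The proof is in Appendix A. For scalar factorization, convergence from almost every initialization is already known, and for a wider range of labels (Liang and Montúfar, 2025). What we add is a short argument.

### 3.2 Catapult dynamics with several training examples

Following Zhu et al. (2024), we take $d=1$ and group the inputs by sign. We assume that both signs occur. If only one does, the reduction in Appendix B leaves a single copy of Section 3.1. Put
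$$\mathcal S_\pm=\{k:\pm x_k>0\},\qquad \xi_\pm=\pm\Big(\sum_{k\in\mathcal S_\pm}x_k^2\Big)^{1/2}.$$
Let $\boldsymbol p_\pm\in\mathbb R^n$ be the unit vector with entries $x_k/\xi_\pm$ on $\mathcal S_\pm$ and zero elsewhere.

Appendix B shows that these two vectors are eigenvectors of $K(t)$ and that $K(t)$ vanishes on their orthogonal complement. Number them $\boldsymbol p_1,\boldsymbol p_2$ so that their eigenvalues satisfy $\lambda_1(0)\ge\lambda_2(0)$. Write $\Pi_j\mathcal L=\frac12\langle\mathbf g-\mathbf y,\boldsymbol p_j\rangle^2$, where $\mathbf g$ and $\mathbf y$ are the vectors of outputs and labels. As in the original theorem, we consider the case $2/\lambda_2(0)<4/\lambda_1(0)$.

**Theorem 3** (Catapult dynamics on several training examples). *Let $\epsilon=\Theta(\log m/\sqrt m)$. Say that direction $j$ catapults if $\Pi_j\mathcal L$ increases to $\Omega\big(m(\eta\lambda_j(0)-2)^2\big)$ and then converges to a limit that is $O(1)$. With high probability over the initialization:*

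1. *for $\eta\in\big[\frac{2+\epsilon}{\lambda_1(0)},\frac{2-\epsilon}{\lambda_2(0)}\big]$, direction $1$ catapults and $\Pi_2\mathcal L$ is non-increasing;*
2. *for $\eta\in\big[\frac{2+\epsilon}{\lambda_2(0)},\frac{4-\epsilon}{\lambda_1(0)}\big]$, both directions catapult.*

The proof, in Appendix B, splits GD exactly into two problems with one example each.

## 4 Summary and Discussion

**Summary.** Both halves of the catapult follow from Eq. (3). The loss rises because $D-|r|$ cannot increase while the residual is small. It falls because $D$ is bounded and would grow geometrically if the residual stayed large. The label is absorbed into $D$, so its effect on the kernel never has to be summed over time.

**Future directions.** For several examples in higher dimension, the active sets $A(\boldsymbol x_k)$ overlap and the dynamics no longer split. The decreasing phase needs only a bounded positive quantity that grows by a fixed factor whenever the loss is large. An inequality of this kind may exist even where an exact recursion does not.

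## Appendix

### A Proof of Theorem 2

We work on the event from the proof of Theorem 1 and use the standard sum and difference coordinates (see, e.g., Hofmann, 2026). Let
$$P=\eta\gamma^2\|\mathbf a+\mathbf c\|^2=s+2z,\qquad Q=\eta\gamma^2\|\mathbf a-\mathbf c\|^2=s-2z.$$
Since $\mathbf a'\pm\mathbf c'=(1\mp r)(\mathbf a\pm\mathbf c)$, we have
$$P'=(1-r)^2P,\qquad Q'=(1+r)^2Q.\tag{7}$$
The multiplier of $D$ is a weighted mean of these two multipliers. With $\alpha=\frac{2-b}4$ and $\beta=\frac{2+b}4$,
$$1+rz=\alpha(1-r)^2+\beta(1+r)^2.$$
Hence $V:=P^\alpha Q^\beta/D$ satisfies
$$V'=\varphi(r)V,\qquad \varphi(r)=\frac{|1-r|^{2\alpha}\,|1+r|^{2\beta}}{\alpha(1-r)^2+\beta(1+r)^2}.$$
The function $\varphi$ is continuous. By the weighted AM–GM inequality, $\varphi\le1$, with equality only at $r=0$. Also, $r(t)$ is bounded, because $D>0$ gives $2|z|\le s<4+br\le4+|z|$.

**The limit.** If $r(t)\to0$, the loss tends to $0$. Suppose instead that $r(t)\not\to0$. Then infinitely many factors $\varphi(r(t))$ lie below a constant smaller than $1$, so $V\to0$. By (5), $\min(P,Q)\le4V\to0$.

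By Lemma 2 and $|b|\le\frac18$, we can choose $t_0$ such that $|r(t_0)|\le\frac14$ and $\min(P,Q)\le\frac14$ from $t_0$ on. At any time $t\ge t_0$ with $|r|\le\frac14$, we have $s=2|z|+\min(P,Q)\le1$ and $|rz|\le s/2$. Eq. (2) then gives
$$|r'|\le(1-s/2)\,|r|.$$
By induction this holds for all $t\ge t_0$. Since $r\not\to0$, it forces $\sum_ts(t)<\infty$. Thus $|z|\le s/2\to0$, so $g\to0$ and $\mathcal L\to y^2/2$.

**Exceptional learning rates.** In this second case $r\to-b\ne0$, so one of the multipliers in (7) tends to $(1+|b|)^2>1$. But $P,Q\le2s\to0$. Therefore $P$ or $Q$ vanishes at a finite time. Almost surely $\mathbf a(0)\ne\pm\mathbf c(0)$, so this requires $r(t)=\pm1$ for some $t$.

For a fixed initialization and a fixed $t$, the value $r(t)$ is a polynomial in $\eta$ that vanishes at $\eta=0$. It therefore equals $\pm1$ for only finitely many $\eta$. The union over $t$ is countable. ∎

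### B Proof of Theorem 3

We first treat sub-critical learning rates for one example, in the notation of Section 3.1.

**Lemma 3.** *Let $\epsilon\in(0,1]$. If $s(0)\le2-\epsilon$ and $|r(0)|+|b|\le\epsilon/3$, then $|r(t)|$ is non-increasing.*

*Proof.* Suppose $|r|$ has not increased up to time $t$. Then $|r|\le1$ and $|z|\le\epsilon/3$ up to that time. By (7), each step multiplies $s^2-4z^2=PQ\ge0$ by $(1-r^2)^2\le1$. So at time $t$ we have $s\le s(0)+2|z|$. Since $|rz|\le|z|\le s$,
$$-1\le1-s(0)-3|z|\le1-s+rz\le1.$$
By Eq. (2), $|r(t+1)|\le|r(t)|$. ∎

**Reduction to one example.** The model (1) is positively homogeneous in its input, so $\mathbf g=g(\xi_+)\boldsymbol p_++g(\xi_-)\boldsymbol p_-$. The vectors $\boldsymbol p_\pm$ are orthonormal. With $y_\pm=\langle\mathbf y,\boldsymbol p_\pm\rangle$, it follows that
$$\mathcal L=\tfrac12\big(g(\xi_+)-y_+\big)^2+\tfrac12\big(g(\xi_-)-y_-\big)^2+\text{const},$$
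and the first two terms are the projected losses.

Almost surely no $u_{0,i}$ is zero, so $A(\xi_+)$ and $A(\xi_-)$ are disjoint. The two terms thus depend on disjoint sets of parameters, and GD on $\mathcal L$ consists of separate runs on the examples $(\xi_+,y_+)$ and $(\xi_-,y_-)$. For the same reason,
$$K=\lambda_+\boldsymbol p_+\boldsymbol p_+^T+\lambda_-\boldsymbol p_-\boldsymbol p_-^T,$$
where $\lambda_\pm=\|\nabla g(\xi_\pm)\|^2$ are the kernels of the two runs. For large $m$, the conclusions of Theorems 1 and 2 hold for both runs with probability at least $1-2e^{-m/8}$.

**Case 1.** Since $\lambda_1(0)<2\lambda_2(0)$, we have $2+\epsilon\le\eta\lambda_1(0)<4-2\epsilon$, so direction $1$ catapults.

In the run for direction $2$, we have $s(0)\le2-\epsilon$. The bound $\eta\gamma\le C/\sqrt m$ still applies, since it used only $s(0)\le4$. In the notation of that run, with $g_0$ its initial output,
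$$|r(0)|+|b|\le C\,(|g_0|+2|y|)/\sqrt m.$$
Since $\mathbb E\,g_0^2=O(1)$ and $\epsilon\sqrt m\to\infty$, Markov's inequality shows that the right side is at most $\epsilon/3$ with high probability. By Lemma 3, $\Pi_2\mathcal L$ is non-increasing.

**Case 2.** Here $2+\epsilon\le\eta\lambda_2(0)\le\eta\lambda_1(0)\le4-\epsilon$, so both directions catapult. ∎
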